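\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{crl}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmq}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dd}{\,\mathrm{d}}

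\title{The exact layers of Lie brackets that can compensate\\ a quadratic drift in multi-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a smooth multi-input control-affine system near an equilibrium. Suppose that a linear form annihilates the linear Lie brackets and the quadratic ones of order lower than $k$, and turns the quadratic brackets of order $k$ into a positive definite quadratic form. Brackets of degree at least three in the controls may still restore small-time local controllability. We sort them into layers, according to the number of occurrences of each control field, and determine exactly which layers can do so when all controls are small in $W^{m,p}$, for $m\in\nn$, $p\in[1,\infty]$ and $(m,p)\neq(0,1)$. For controls small in $L^\infty$, these are the layers of degree at most $4k-2$ in which each control field occurs at most $2k-1$ times. This sharpens a theorem of Gherdaoui, which assumes $m\geq1$ and analytic fields, and involves all the layers of degree $3$ to $1+\lceil 2k/m\rceil$.

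The obstruction follows from a Magnus-type formula whose terms are estimated through the primitives of the controls and the areas they sweep. Optimality is proved by building a controllable polynomial system for each layer of the list.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Definitions}

Let $r\in\nn^*$ and let $f_0,\dots,f_r$ be $C^\infty$ vector fields near $0\in\rr^d$, with $f_0(0)=0$. This article concerns the system
\begin{equation}\label{syst}
x'=f_0(x)+\sum_{i=1}^r u^i f_i(x),\qquad x(0)=0 .
\end{equation}
Its solution $x(\cdot;u)$ exists on $[0,t]$ whenever $t\leq 1$ and $u=(u^1,\dots,u^r)$ is small in $L^1((0,t),\rr^r)$. Lower indices denote iterated primitives: $u_0:=u$ and $u_{j+1}(s):=\int_0^su_j$. For $m\in\nn=\{0,1,\dots\}$ and $p\in[1,\infty]$, we set $\|u\|_{W^{m,p}}:=\sum_{j\leq m}\|u^{(j)}\|_{L^p(0,t)}$. The next notion comes from \cite{BM18,G}.

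\begin{defi}[$W^{m,p}$-STLC]
System \eqref{syst} is $W^{m,p}$-STLC if, for all $t,\rho>0$, the set $\{x(t;u);\ \|u\|_{W^{m,p}}\leq\rho\}$ is a neighborhood of $0$.
\end{defi}

Classical small-time local controllability is the case $(m,p)=(0,\infty)$.

\subsection{An illustrative example}

\begin{ex}\label{example}
With two controls $u,v$ and a monomial $H$, consider
\begin{equation}\label{toy}
x_1'=u,\quad x_2'=x_1,\quad x_3'=v,\quad x_4'=x_3,\quad x_5'=x_1v,\quad x_6'=x_2^2+x_4^2-H(x).
\end{equation}
Let $(x_1,x_3)$ turn around the origin with period $\tau\ll1$, under controls of size $\rho\ll1$. Then $x_1$ is of size $\rho\tau$ and $x_2^2+x_4^2$ is of size $\rho^2\tau^4$. The area $x_5$ accumulates over $1/\tau$ periods and reaches the size $\rho^2\tau$. So $x_5$ is quadratic in the controls, but carries only one power of $\tau$.

This count suggests that $H=x_5^3$, of degree six in the controls, can beat the quadratic term, whereas $x_1^4$, $x_1^3x_5$ and $x_5^4$ cannot. Our results confirm it: \eqref{toy} is $L^\infty$-STLC in the first case and is not in the three others (see Remark \ref{backtoexample}). Thus the total degree does not decide the competition. What matters is how it is shared between the inputs.
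\end{ex}

\subsection{Drift for proving obstructions}

\begin{defi}[Drift]\label{defdrift}
Let $k\in\nn^*$. System \eqref{syst} has a $W^{m,p}$-drift of order $k$ if there are a linear form $\PP\neq0$ and constants $\alpha\in\rr$, $\beta>1$, $c,C,\rho>0$ such that
\[
\PP x(t;u)\geq c\|u_k\|_{L^2}^2-C|x(t;u)|^\beta
\qquad\text{whenever } 0<t<\rho \text{ and } t^\alpha\|u\|_{W^{m,p}}\leq\rho .
\]
\end{defi}

As in \cite{BM,G}, a drift rules out $W^{m,p}$-STLC. Indeed, if $\PP e=1$, the point $-se$ violates the inequality for all small $s>0$.

\subsection{Algebraic background}

Let $\mathcal L(X)$ be the free real Lie algebra on $X=\{X_0,\dots,X_r\}$. Vector fields are bracketed by $[f,g]:=(Dg)f-(Df)g$, and $B\mapsto f_B$ is the Lie algebra morphism sending $X_i$ to $f_i$. For $\mathcal N\subset\mathcal L(X)$, the span of the vectors $f_B(0)$, $B\in\mathcal N$, is written $\mathcal N(f)(0)$. We abbreviate $B0:=[B,X_0]$, and $B0^\nu$ is the result of $\nu$ such operations.

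A \emph{multidegree} is an element $\bn=(n_1,\dots,n_r)$ of $\nn^r\setminus\{0\}$. Its degree is $|\bn|:=\sum n_i$, and $\be_1,\dots,\be_r$ are the multidegrees of degree one. We call $\bn$ \emph{pure} if it is a multiple of some $\be_i$, and \emph{mixed} otherwise. We put
\[
\mu(\bn):=\min\Big\{\big\lfloor |\bn|/2\big\rfloor,\ |\bn|-\max_i n_i\Big\}.
\]
This is the number of disjoint pairs of distinct inputs that can be drawn from $\bn$. The \emph{layer} $S_\bn\subset\mathcal L(X)$ is spanned by the brackets containing $X_i$ exactly $n_i$ times for $1\leq i\leq r$, and $X_0$ any number of times. For $y\in\rr^r$, we write $y^\bn:=\prod_i(y^i)^{n_i}$.

\subsection{Main results}

\begin{defi}[Bracket condition]\label{defbc}
Let $k\in\nn^*$ and let $\A$ be a set of multidegrees of degree at least $3$. A linear form $\PP$ on $\rr^d$ satisfies $\BC_k(\A)$ if
\begin{enumerate}
\item[(a)] $\PP f_B(0)=0$ for $B=X_i0^\nu$ and for $B=[X_i0^j,X_{i'}0^{j'}]0^\nu$, whenever $1\leq i,i'\leq r$, $\nu\in\nn$ and $j+j'\leq 2k-2$;
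\item[(b)] the following quadratic form is positive definite on $\rr^r$:
\[
Q(\xi):=\sum_{i,i'=1}^r\xi^i\xi^{i'}\,\PP f_{[X_i0^{k-1},X_{i'}0^k]}(0);
\]
\item[(c)] $\PP$ vanishes on $S_\bn(f)(0)$ for every $\bn\in\A$.
\end{enumerate}
\end{defi}

In this language, Gherdaoui's theorem \cite[Theorem 1.22]{G} reads as follows (see Appendix \ref{applink}). For $r=2$, $m\geq1$ and analytic fields, $\BC_k(\A)$ produces a $W^{m,p}$-drift when
\begin{equation}\label{oldpi}
\A=\{\bn;\ 3\leq|\bn|\leq\pi(k,m)\},\qquad \pi(k,m):=1+\left\lceil \frac{2k}{m}\right\rceil .
\end{equation}
We identify the smallest set $\A$ with this property.

\begin{defi}[Compensating multidegrees]\label{defD}
Let $k\in\nn^*$, $m\in\nn$, $p\in[1,\infty]$, $\delta:=\frac12-\frac1p$ and $\delta_+:=\max(\delta,0)$. A multidegree $\bn$, with $n:=|\bn|\geq3$ and $\mu:=\mu(\bn)$, belongs to $\D(k,m,p)$ if it is pure and
\begin{equation}\label{Dpure}
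(n-2)\left(m+1-\tfrac1p\right)<2k-2,
\end{equation}
or if it is mixed and satisfies at least one of the inequalities
\begin{align}
(n-2)(m+1)&<2k-2+\mu,\label{Dspread}\\
(n-2)\left(m+1-\tfrac1p\right)&<(2k-1)\Big(1+\frac{(\mu-1)\delta_+}{m+k}\Big).\label{Dconc}
\end{align}
\end{defi}

\begin{theorem}[Obstruction]\label{main}
Let $r,k\in\nn^*$, $m\in\nn$ and $p\in[1,\infty]$, with $(m,p)\neq(0,1)$. Let $f_0,\dots,f_r$ be $C^\infty$ near $0$, with $f_0(0)=0$. If some linear form $\PP$ satisfies $\BC_k(\D(k,m,p))$, then \eqref{syst} has a $W^{m,p}$-drift of order $k$, and is not $W^{m,p}$-STLC.

More precisely, let $M\geq2$ be an integer such that $\PP$ vanishes on $S_\bn(f)(0)$ for $3\leq|\bn|\leq M$ (the value $M=2$ always qualifies), and let $\alpha:=\frac{M-2k}{M-1}-\frac1p$. There are $C,\rho>0$ and $\beta>1$ such that, if $0<t<\rho$ and $t^\alpha\|u\|_{W^{m,p}}\leq\rho$,
\begin{equation}\label{mainest}
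\Big|\PP x(t;u)-\frac12\int_0^tQ(u_k)\Big|\leq C\Big(t+\big(t^\alpha\|u\|_{W^{m,p}}\big)^{M-1}\Big)\|u_k\|_{L^2}^2+C|x(t;u)|^\beta .
\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{sharp}
Let $r,k\in\nn^*$, $m\in\nn$, $p\in[1,\infty]$ and $\bn\in\D(k,m,p)$. In some dimension $d$, there is a polynomial system \eqref{syst} which is $W^{m,p}$-STLC, although a linear form satisfies $\BC_k(\{\bn';\ |\bn'|\geq3,\ \bn'\neq\bn\})$.
\end{theorem}

Hence, for $(m,p)\neq(0,1)$, the condition $\BC_k(\A)$ prevents $W^{m,p}$-STLC for all systems with $r$ inputs \emph{if and only if} $\A\supset\D(k,m,p)$. The next statement, proved in Appendix \ref{appcutoff}, makes this set more explicit.

\begin{crl}\label{explicit}
Let $k\in\nn^*$ and $m\in\nn$.
\begin{enumerate}
\item For $|\bn|\geq 3$, one has $\bn\in\D(k,m,\infty)$ if and only if $(m+1)|\bn|-\mu(\bn)<2(m+k)$. In particular,
\[
\D(k,0,\infty)=\{\bn;\ 3\leq|\bn|\leq4k-2 \text{ and } n_i\leq2k-1\text{ for all } i\}.
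\]
\item Let $r\geq2$ and $(m,p)\neq(0,1)$. The least integer $\pi\geq2$ for which $\BC_k(\{3\leq|\bn|\leq\pi\})$ always prevents $W^{m,p}$-STLC is
\[
\pi^*(k,m,p)=1+\left\lceil\frac{2k-1}{m+\min\{\frac12,1-\frac1p\}}\right\rceil-\iota,
\]
where $\iota=1$ if $2m+1$ divides $4k-3$ and $(6k-4)\delta\geq m+k$, and $\iota=0$ otherwise. In particular, $\pi^*(k,m,\infty)=1+\lceil\frac{4k-3}{2m+1}\rceil$.
\end{enumerate}
\end{crl}

For $m\geq1$ one has $\pi^*(k,m,p)\leq1+\lceil\frac{2k-1}m\rceil\leq\pi(k,m)$. Here are some values.
\[
\begin{array}{l|ccccc}
\text{norm of the controls}&L^\infty&L^2&W^{1,\infty}&W^{1,1}&W^{m,\infty},\ m\geq1\\\hline
\text{cutoff of \cite{G}}&\text{none}&\text{none}&2k+1&2k+1&1+\lceil 2k/m\rceil\\
\text{optimal cutoff}&4k-2&4k-1&\lceil4k/3\rceil&2k&1+\lceil (4k-3)/(2m+1)\rceil
\end{array}
\]
Unlike \eqref{oldpi}, the optimal cutoff depends on $p$. For instance, $\pi^*(2,0,p)$ equals $7$ for $2\leq p<4$ and $6$ for $p\geq4$.

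\begin{rmq}
If $M\geq2k+1$ and $p=\infty$, then $\alpha>0$, so the drift holds in small time under any fixed bound on the controls. For $k\geq2$, the cutoff $4k-2$ therefore also excludes small-time controllability with bounded, not necessarily small, controls. For $M=\pi(k,m)$, our exponent $\alpha$ is that of \cite{G} when $p=\infty$, and is smaller by $1/p$ otherwise. This difference has no effect on $W^{m,p}$-STLC.
\end{rmq}

\begin{rmq}
Optimality is meant layer by layer: we do not claim that each bracket of a compensating layer is needed. All inputs share the same $k$, $m$ and $p$, so the asymmetrical setting of \cite[Section 4]{G} is not covered. In the excluded case $(m,p)=(0,1)$, every mixed multidegree of degree at least $3$ is compensating, so by Theorem \ref{sharp} no finite cutoff exists when $r\geq2$.
\end{rmq}

\subsection{The strategy}

The outline of the proof of Theorem \ref{main} is due to Beauchard and Marbach \cite{BM}, and was carried over to two inputs in \cite{G}. One expands the state by a Magnus-type formula \cite{BLM}, isolates the quadratic term, controls boundary values by closed-loop estimates, and absorbs the rest by interpolation.

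In \cite{G}, the terms of degree $n$ are bounded by $\|u\|_{L^1}^n$. This bound does not see oscillations, and cannot be absorbed when $m=0$. We instead integrate by parts until each iterated integral splits into blocks, bounded by $\int|u_1|^j$ or by $\int|u_1|^{j-1}|u|$. A block of the second kind survives only if it involves two distinct inputs, so there are at most $\mu(\bn)$ of them. Interpolating block by block attaches a cost $E(\bn)$ to each layer, the drift having cost $2$. This cost is subadditive, which is the property that the closed-loop argument requires. The principle that a path and its areas govern higher iterated integrals is familiar from rough path theory \cite{Lyons}.

Each block estimate that matters is saturated either by one concentrated loop or by a long train of small loops. Chaining such motions proves Theorem \ref{sharp}. The use of a growing number of repetitions to overcome a drift goes back to Kawski \cite{Kawski}.

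\subsection{State of the art}

\subsubsection{For single-input systems}

The obstruction of order $k=1$ is Sussmann's \cite{Sussmann}, and all orders were treated in \cite{BM18} for regular controls. Beauchard and Marbach \cite[Theorem 1.11]{BM} then obtained the optimal cutoff $1+\lceil\frac{2k-2}{m+1}\rceil$ for $W^{m,\infty}$-STLC. Its value $2k-1$ at $m=0$ had been conjectured by Kawski. For $r=1$, $p=\infty$ and $m\geq0$, our theorems reduce to their result. The article \cite{BM} also handles $m=-1$, non-analytic fields and some refinements inside the layers. Quartic obstructions are studied in \cite{BMquartic}, and \cite{Marbach} is a recent survey.

\subsubsection{For multi-input systems}

The closest result is \cite[Theorem 1.22]{G}, recalled in \eqref{oldpi}. A version for $r$ inputs and an analogue for the Schr\"odinger equation appear in \cite{G2}. The removal of the assumption $m\geq1$ and of analyticity are both raised in \cite{G} as possible improvements. Corollary \ref{explicit} shows that the single-input cutoff does not carry over: for $L^\infty$-STLC, a second input doubles it.

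For $k=1$, Hirschorn and Lewis \cite{HL} prove an obstruction without smallness of the controls. They require $\PP$ to vanish on the value at $0$ of the Lie algebra of the control fields, under a constant rank assumption (see the account in \cite{G}). Still for $k=1$, conditions (a) and (b) are the Goh and strict generalized Legendre conditions, and coercivity with respect to $\|u_1\|_{L^2}^2$ under $L^\infty$-small variations is classical in optimal control \cite{Dmitruk}.

Giraldi, Lissy, Moreau and Pomet \cite{GLMP} study two inputs with $f_2(0)=0$, a case which (a) and (b) exclude. Finally, Beauchard and Marbach \cite[Theorem 1.7]{BMparity} obtain a multi-input obstruction to $L^\infty$-STLC from any bad bracket of a factor-parity Hall set, provided that all the other bad brackets vanish at $0$. By contrast, (b) makes the $r$ bad brackets $[X_i0^{k-1},X_i0^k]$ nonzero at $0$ simultaneously.

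\subsection{Structure of the article}

Section \ref{sectools} sets up the costs, the estimates of iterated integrals and the representation formula. Theorem \ref{main} is proved in Section \ref{secdrift} and Theorem \ref{sharp} in Section \ref{secsharp}. Elementary computations are gathered in the appendix.

\section{Requirements for the proof}\label{sectools}

\subsection{The cost of a multidegree}

Fix $k,m,p$ and define
\[
\ell:=m+k,\quad L:=\ell+\delta,\quad \sigma:=\frac{m+1}{\ell},\quad \sigma':=\sigma-\frac1{2\ell},\quad \chi:=\frac{m+1-1/p}{L},\quad \kappa:=\min\{\chi,\sigma'\}.
\]
Note that $\kappa>0$ unless $(m,p)=(0,1)$. Since $|\delta|\leq\frac12$ and $\ell\geq k$,
\begin{equation}\label{ident}
\sigma-\chi=\frac{\ell/2-(k-1)\delta}{\ell L}>0,\qquad
\chi-\sigma'=\frac{(2k-1)\delta}{2\ell L}<\frac1{2L}.
\end{equation}

\begin{defi}[Cost]
For a multidegree $\bc$ of degree $j$, let
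\begin{equation}\label{defe}
e(\bc):=\begin{cases}\min\{j\sigma,\ j\chi+1/L\}&\text{if $\bc$ is pure,}\\ \min\{j\sigma-1/\ell,\ j\chi\}&\text{if $\bc$ is mixed.}\end{cases}
\end{equation}
The cost $E(\bn)$ is the minimum of $e(\bc_1)+\dots+e(\bc_q)$ over all decompositions $\bn=\bc_1+\dots+\bc_q$ into multidegrees.
\end{defi}

By construction,
\begin{equation}\label{subadd}
0\leq E(\bn+\bn')\leq E(\bn)+E(\bn'),\qquad E(\be_i)=e(\be_i)\leq\sigma\leq1 .
\end{equation}

\begin{lm}\label{cost}
Let $\bn$ be a multidegree, $n:=|\bn|$ and $\mu:=\mu(\bn)$. If $\bn$ is pure, then $E(\bn)=e(\bn)$. If $\bn$ is mixed, then
\begin{equation}\label{costformula}
E(\bn)=\min\big\{n\sigma-\mu/\ell,\ \ n\chi-2(\mu-1)(\chi-\kappa)\big\},
\end{equation}
and this value is attained by a decomposition whose parts are all mixed. For $n\geq3$, one has $E(\bn)<2$ if and only if $\bn\in\D(k,m,p)$.
\end{lm}

The proof is in Appendix \ref{appcost}.

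\subsection{Interpolation inequalities}

From here to the end of Section \ref{secdrift}, we assume $(m,p)\neq(0,1)$, $t\in(0,1]$ and $u\in W^{m,p}((0,t),\rr^r)\setminus\{0\}$. Constants, including those in $\OO(\cdot)$, never depend on $t$ or $u$. We set
\begin{equation}\label{params}
\ep:=t^{1-\frac1p}\|u\|_{W^{m,p}},\qquad
\theta:=\frac{t^{\frac12-k}\|u_k\|_{L^2}}{\ep},\qquad
\omega:=\Big(\int_0^t|u_1||u|\Big)^{1/2},
\end{equation}
and we assume $\ep\leq1$. H\"older's inequality gives $\omega\leq\|u\|_{L^1}\leq\ep$ and $0<\theta\leq1$. Integrating $(|u_1|^2)'=2u_1\cdot u$ gives $\|u_1\|_{L^\infty}\leq\sqrt2\,\omega$.

\begin{lm}\label{interp}
For every integer $j$,
\begin{align}
\int_0^t|u_1|^j&\leq C\ep^j\theta^{\min\{j\sigma,\ j\chi+1/L\}}&&\text{if } j\geq1,\label{int0}\\
\int_0^t|u_1|^{j-1}|u|&\leq C\ep^j\theta^{\min\{j\sigma-1/\ell,\ j\chi\}}&&\text{if } j\geq2.\label{int1}
\end{align}
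In particular, $\omega\leq C\ep\theta^\kappa$.
\end{lm}

\begin{proof}
On $(0,1)$, let $\varphi(s):=t^{1-k}u_k(ts)$. Then $\varphi^{(k-1)}(s)=u_1(ts)$, $\varphi^{(k)}(s)=tu(ts)$, $\|\varphi\|_{L^2}=\ep\theta$ and $\|\varphi^{(\ell)}\|_{L^p}\leq\ep$. The Gagliardo--Nirenberg inequality \cite{Nirenberg} states that
\[
\|\varphi^{(a)}\|_{L^q}\leq C\|\varphi^{(\ell)}\|_{L^p}^\eta\|\varphi\|_{L^2}^{1-\eta}+C\|\varphi\|_{L^2}
\]
when $0\leq a<\ell$, $\frac a\ell\leq\eta<1$ and $\frac1q=a+\frac12-\eta L\in(0,1]$. Here the right-hand side is at most $C\ep\theta^{1-\eta}$.

The choice $\eta=a/\ell$ corresponds to the exponent $q_a$ given by $\frac1{q_a}=\frac12-\frac{a\delta}\ell$. Taking $a=k$ yields
\begin{equation}\label{gnk}
\|\varphi^{(k)}\|_{L^{q_k}}\leq C\ep\theta^{m/\ell},
\end{equation}
which also holds for $m=0$, since then $q_k=p$. Taking $a=k-1$ yields
\begin{equation}\label{gnk1}
\|\varphi^{(k-1)}\|_{L^q}\leq C\ep\theta^{\min\{\sigma,\ \chi+1/(qL)\}},\qquad 1\leq q<\infty.
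\end{equation}
Indeed, for $q\leq q_{k-1}$ we bound the $L^q$ norm by the $L^{q_{k-1}}$ norm and obtain the exponent $\sigma$. For $q>q_{k-1}$ we use $\eta=(k-\frac12-\frac1q)/L\in(\frac{k-1}\ell,1)$, for which $1-\eta=\chi+\frac1{qL}$.

Estimate \eqref{int0} follows from \eqref{gnk1} with $q=j$, because $t\leq1$. For \eqref{int1}, define $q$ by $\frac{j-1}q=1-\frac1{q_k}=\frac12+\frac{k\delta}\ell$. This number lies in $(0,1]$ as $(m,p)\neq(0,1)$, so $1\leq q<\infty$. By H\"older's inequality, the integral is at most $\|\varphi^{(k-1)}\|_{L^q}^{j-1}\|\varphi^{(k)}\|_{L^{q_k}}$. We conclude with \eqref{gnk}, \eqref{gnk1} and the identities
\[
\frac m\ell=\sigma-\frac1\ell,\qquad \frac1L\Big(\frac12+\frac{k\delta}\ell\Big)+\frac m\ell=\chi .
\]
The bound on $\omega$ is the case $j=2$.
\end{proof}

\subsection{Estimates on iterated integrals}

We introduce a weight for each layer, and a measure of the excess of the final value $u_1(t)$:
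\[
\wt(\bn):=\ep^{|\bn|}\theta^{E(\bn)},\qquad \zeta:=\big(|u_1(t)|-\ep\theta\big)_+ .
\]
By \eqref{subadd},
\begin{equation}\label{supermult}
\wt(\bn+\bn')\geq\wt(\bn)\wt(\bn'),\qquad \wt(\be_i)\geq\ep\theta .
\end{equation}

\begin{prop}\label{iterated}
Let $t_0\in[0,t)$, $i_1,\dots,i_n\in\{1,\dots,r\}$, $\bn:=\be_{i_1}+\dots+\be_{i_n}$, $K\in C^\infty([t_0,t]^n)$ and
\[
I:=\int_{t_0<s_1<\dots<s_n<t}K(s)\,u^{i_1}(s_1)\cdots u^{i_n}(s_n)\dd s .
\]
Then $|I|\leq C\|K\|_{C^n}\,\omega^n$. If $t_0=0$, one also has $|I|\leq C\|K\|_{C^n}\big(\wt(\bn)+\zeta\omega^{n-1}\big)$. The constant $C$ is independent of $t_0$ and $K$.
\end{prop}

\begin{proof}
A \emph{block} of multidegree $\bc$ is a function $u_1^\bc$ (first kind) or $u_1^{\bc-\be_i}u^i$ with $c_i\geq1$ (second kind). A block of the second kind with pure multidegree $j\be_i$ is called \emph{exact}, since it is the derivative of $(u_1^i)^j/j$. Consider expressions
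\begin{equation}\label{expr}
u_1(t_0)^{\bc'}u_1(t)^{\bc''}\int_{t_0<s_1<\dots<s_q<t}\widetilde K(s)\,b_1(s_1)\cdots b_q(s_q)\dd s,
\end{equation}
where $q\geq0$, $\bc',\bc''\in\nn^r$, and the $b_a$ are blocks whose multidegrees add up to $\bn-\bc'-\bc''$. The integral $I$ has this form, with $n$ blocks of the second kind.

Suppose that $b_a$ is exact, of multidegree $j\be_i$. Integrate by parts in $s_a$ over $(s_{a-1},s_{a+1})$, where $s_0:=t_0$ and $s_{q+1}:=t$. In the interior term, the kernel is differentiated once and $b_a$ becomes the block of the first kind $(u_1^i)^j$. In each of the two endpoint terms, the variable $s_a$ disappears and the kernel is restricted to a face. The factor $(u_1^i)^j$ then joins either a neighboring block, whose kind is unchanged, or a factor in front of the integral. So we obtain three expressions \eqref{expr}, each with one block of the second kind fewer.

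After at most $n$ rounds, $I$ is a sum of at most $3^n$ expressions \eqref{expr} without exact blocks, with kernels bounded by $C\|K\|_{C^n}$. Each of them is bounded by
\[
C\|K\|_{C^n}\,|u_1(t_0)|^{|\bc'|}\,|u_1(t)|^{|\bc''|}\prod_a\|b_a\|_{L^1(0,t)} .
\]
A non-exact block of the second kind is mixed, hence of degree at least $2$. As $\|u_1\|_{L^\infty}\leq\sqrt2\,\omega$, every non-exact block of multidegree $\bc$ has $L^1$ norm at most $C\omega^{|\bc|}$. This proves the first estimate.

By Lemma \ref{interp}, the same norm is also at most $C\ep^{|\bc|}\theta^{e(\bc)}$. Here we use that, in a given degree, the mixed value in \eqref{defe} is at most the pure one. If $t_0=0$, only the terms with $\bc'=0$ remain. Moreover, for $j\geq1$,
\[
|u_1(t)|^j\leq(\ep\theta)^j+C\zeta\omega^{j-1}.
\]
We regard the $j=|\bc''|$ factors $\ep\theta$ as parts of degree one in a decomposition of $\bn$, which is allowed since $e(\be_i)\leq1$. The corresponding contribution is at most $C\wt(\bn)$. The contribution containing $\zeta$ is at most $C\zeta\omega^{n-1}$.
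\end{proof}

\subsection{An approximate formula for the state, of Magnus type}

By Gr\"onwall's lemma, $\sup_{[0,t]}|x(\cdot;u)|=\OO(\ep)$ for small $\ep$. We may therefore multiply the $f_i$ by a cutoff function and assume that they belong to $C_c^\infty(\rr^d,\rr^d)$. Let $\Phi_\tau$ be the flow of $f_0$ and $A:=Df_0(0)$. For $B\in\mathcal L(X)$,
\begin{equation}\label{push}
\frac{\mathrm d}{\mathrm d\tau}(\Phi_\tau)_*f_B=(\Phi_\tau)_*f_{B0}=[(\Phi_\tau)_*f_B,f_0].
\end{equation}
Since $f_0(0)=0$, we also have $f_{B0}(0)=Af_B(0)$, and
\begin{equation}\label{push0}
\big((\Phi_\tau)_*f_B\big)(0)=e^{\tau A}f_B(0)=\sum_{\nu\geq0}\frac{\tau^\nu}{\nu!}f_{B0^\nu}(0).
\end{equation}
Put $g_i(s):=(\Phi_{t-s})_*f_i$ and $G(s):=\sum_iu^i(s)g_i(s)$. The curve $\tilde x(s):=\Phi_{t-s}(x(s;u))$ solves $\tilde x'=G(s)(\tilde x)$, with $\tilde x(0)=0$ and $\tilde x(t)=x(t;u)$.

We view vector fields as derivations. Define differential operators $V_n$ and $Z_n$ by
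\begin{equation}\label{defVZ}
V_n:=\int_{0<s_1<\dots<s_n<t}G(s_1)\cdots G(s_n)\dd s,\qquad
\sum_{n\geq1}\lambda^nZ_n:=\log\Big(1+\sum_{n\geq1}\lambda^nV_n\Big),
\end{equation}
where $\lambda$ is a formal variable. The classical Magnus formula \cite{Magnus,Strichartz} is the algebraic fact that $Z_n$ is a linear combination, with universal coefficients, of the vector fields
\begin{equation}\label{strich}
\int_{0<s_1<\dots<s_n<t}[\cdots[G(s_{\varsigma(1)}),G(s_{\varsigma(2)})],\dots,G(s_{\varsigma(n)})]\dd s,\qquad\varsigma\in\mathfrak S_n .
\end{equation}
In particular, $Z_1=\int_0^tG$ and $Z_2=\frac12\int_{s_1<s_2}[G(s_1),G(s_2)]$. We write $V_\bn$ and $Z_\bn$ for the parts of $V_{|\bn|}$ and $Z_{|\bn|}$ that are homogeneous of degree $n_i$ in each $u^i$.

\begin{lm}\label{Zn}
Let $\bn$ be a multidegree of degree $n$. Then $Z_\bn(0)\in S_\bn(f)(0)$, $\|Z_\bn\|_{C^j}=\OO(\omega^n)$ for every $j$, and
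\begin{equation}\label{Zest}
|Z_\bn(0)|\leq C\big(\wt(\bn)+\zeta\omega^{n-1}\big).
\end{equation}
\end{lm}

\begin{proof}
Since $f_0(0)=0$, the map $h\mapsto[h,f_0]$ acts on the finite-dimensional space of $n$-jets of vector fields at $0$. By \eqref{push}, the $n$-jet of $g_i(s)$ is therefore the sum of the convergent series of the $n$-jets of $\frac{(t-s)^\nu}{\nu!}f_{X_i0^\nu}$. The value at $0$ of a bracket of $n$ fields is a multilinear function of their $n$-jets. The first claim now follows from \eqref{strich}.

The coefficients of $V_\bn$ and their space derivatives are finite sums of integrals as in Proposition \ref{iterated}, with kernels bounded in $C^n$ uniformly in space and in $t$. They are thus bounded by $C\min\{\omega^n,\ \wt(\bn)+\zeta\omega^{n-1}\}$. By \eqref{defVZ}, $Z_\bn$ is a linear combination of products $V_{\bn_1}\cdots V_{\bn_q}$ with $\sum\bn_a=\bn$. This gives the second claim. If $\wt(\bn_a)\leq\zeta\omega^{|\bn_a|-1}$ for some $a$, the coefficients of such a product are $\OO(\zeta\omega^{n-1})$. Otherwise they are $\OO(\prod_a\wt(\bn_a))$, hence $\OO(\wt(\bn))$ by \eqref{supermult}.
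\end{proof}

The next formula is a variant of \cite[Proposition 161]{BLM}, with $\omega$ in place of $\|u\|_{L^1}$.

\begin{prop}\label{magnus}
For every integer $N\geq2$, if $\ep$ is small enough,
\begin{equation}\label{repr}
x(t;u)=\sum_{|\bn|<N}Z_\bn(0)+\OO\big(\omega^N+\omega|x(t;u)|\big).
\end{equation}
\end{prop}

\begin{proof}
Let $\phi$ be a coordinate function on $\rr^d$. Iterating the fundamental theorem of calculus along $\tilde x$ gives
\[
\phi(x(t;u))=\sum_{n=1}^N(V_n\phi)(0)+\int_0^t\int_{s_0<s_1<\dots<s_N<t}\big(G(s_0)\cdots G(s_N)\phi\big)(\tilde x(s_0))\dd s_1\cdots\mathrm ds_N\dd s_0 .
\]
For fixed $s_0$, the point $\tilde x(s_0)$ does not depend on the inner variables. Proposition \ref{iterated} with $t_0=s_0$ then bounds the inner integral by $C|u(s_0)|\omega^N$. As $(V_N\phi)(0)=\OO(\omega^N)$ too,
\[
\phi(x(t;u))=\sum_{n<N}(V_n\phi)(0)+\OO(\omega^N).
\]
Let $Z:=\sum_{n<N}Z_n$, which is $\OO(\omega)$ in every $C^j$ norm, and let $e^Z$ be its time-one flow. Taylor's formula gives $\phi(e^Z(0))=\sum_{1\leq j<N}\frac1{j!}(Z^j\phi)(0)+\OO(\omega^N)$. Expand the powers of $Z$. By \eqref{defVZ}, the products $Z_{n_1}\cdots Z_{n_j}$ with $\sum n_a<N$ add up to $\sum_{n<N}V_n$. The other products contribute $\OO(\omega^N)$ by Lemma \ref{Zn}. Hence $x(t;u)=e^Z(0)+\OO(\omega^N)$.

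Finally, $Z$ has Lipschitz constant $\OO(\omega)$, so $|e^Z(0)-Z(0)|\leq C\omega|Z(0)|$ by Gr\"onwall's lemma. For small $\omega$ this implies $|Z(0)|\leq2|x(t;u)|+C\omega^N$, and \eqref{repr} follows.
\end{proof}

\section{The necessary condition for STLC}\label{secdrift}

Let $\PP$ and $M$ be as in Theorem \ref{main}. Fix an integer $N\geq\max\{M+1,2/\kappa\}$ and set
\[
U:=(u_1(t),\dots,u_k(t))\in\rr^{kr},\qquad R:=\ep^{M+1}\theta^2 .
\]
From \eqref{params}, the identity $\alpha=1-\frac1p-\frac{2k-1}{M-1}$ and Lemma \ref{interp}, we get
\begin{equation}\label{R}
R=\big(t^\alpha\|u\|_{W^{m,p}}\big)^{M-1}\|u_k\|_{L^2}^2,\qquad \ep\leq t^\alpha\|u\|_{W^{m,p}},\qquad\omega^N\leq CR .
\end{equation}
If $\wt(\bn)>R$, then $|\bn|\leq M$ or $E(\bn)<2$, because $\ep,\theta\leq1$. By Lemma \ref{cost} and the assumptions on $\PP$,
\begin{equation}\label{heavy}
|\bn|\geq3\ \text{ and }\ \wt(\bn)>R\quad\Longrightarrow\quad\PP\text{ vanishes on }S_\bn(f)(0).
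\end{equation}

\subsection{Dominant part of the logarithm}

\begin{lm}\label{dominant}
One has $\PP Z_1(0)=0$, and
\begin{align}
Z_1(0)&=\sum_{i=1}^r\sum_{j=0}^{k-1}u^i_{j+1}(t)f_{X_i0^j}(0)+\OO\big(t^{1/2}\|u_k\|_{L^2}\big),\label{lin}\\
\PP Z_2(0)&=\frac12\int_0^tQ(u_k)+\OO\big(t\|u_k\|_{L^2}^2+|U|^2\big).\label{quad}
\end{align}
\end{lm}

\begin{proof}
By \eqref{push0}, $Z_1(0)=\sum_i\int_0^tu^i(s)e^{(t-s)A}f_i(0)\dd s$. Condition (a) gives $\PP Z_1(0)=0$, and $k$ integrations by parts give \eqref{lin}.

Next, $\PP Z_2(0)=\frac12\sum_{i,i'}I_{ii'}$, where
\[
I_{ii'}:=\int_{0<s_1<s_2<t}K(s_1,s_2)u^i(s_1)u^{i'}(s_2)\dd s,\qquad K(s_1,s_2):=\PP[g_i(s_1),g_{i'}(s_2)](0).
\]
Push-forwards preserve brackets, so \eqref{push} and \eqref{push0} yield
\[
\partial_1^j\partial_2^{j'}K(s,s)=(-1)^{j+j'}\,\PP e^{(t-s)A}f_{[X_i0^j,X_{i'}0^{j'}]}(0).
\]
By (a), this vanishes for $j+j'\leq2k-2$. Integrating by parts $k$ times in $s_1\in(0,s_2)$ thus creates no endpoint term, and
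\[
I_{ii'}=(-1)^k\int_0^tu_k^i(s_1)\int_{s_1}^t\partial_1^kK(s_1,s_2)u^{i'}(s_2)\dd s_2\dd s_1 .
\]
Now integrate by parts $k$ times in $s_2$. At $s_2=s_1$, only the last endpoint term survives. Therefore
\[
I_{ii'}=\int_0^t\partial_1^k\partial_2^{k-1}K(s,s)\,u_k^i(s)u_k^{i'}(s)\dd s+\OO\big(|U|\|u_k\|_{L^1}+\|u_k\|_{L^1}^2\big).
\]
Since $\partial_1^k\partial_2^{k-1}K(s,s)=\PP f_{[X_{i'}0^{k-1},X_i0^k]}(0)+\OO(t)$ and $\|u_k\|_{L^1}^2\leq t\|u_k\|_{L^2}^2$, we obtain \eqref{quad}.
\end{proof}

\subsection{Vectorial relations}

The following lemma adapts \cite[Lemma 3.4]{G} to arbitrary families of layers.

\begin{lm}\label{free}
Let $\Lambda$ be a possibly empty set of multidegrees of degree at least $2$. Assume that $\PP$ vanishes on $S_{\bn+\bn'}(f)(0)$ for all $\bn\in\Lambda$ and $\bn'\in\Lambda\cup\{\be_1,\dots,\be_r\}$. Then the vectors $f_{X_i0^j}(0)$, for $1\leq i\leq r$ and $0\leq j<k$, are linearly independent modulo $F_\Lambda:=\sum_{\bn\in\Lambda}S_\bn(f)(0)$.
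\end{lm}

\begin{proof}
Otherwise $f_B(0)=0$ for some
\[
B=\sum_{j=0}^J\sum_{i=1}^r\xi_j^i\,X_i0^j+B',\qquad J<k,\quad\xi_J\in\rr^r\setminus\{0\},\quad B'\in\sum_{\bn\in\Lambda}S_\bn .
\]
The fields associated with $B0^{k-1-J}$ and $B0^{k-J}$ vanish at $0$, so their bracket does too. Expand this bracket, evaluate at $0$ and apply $\PP$. The terms involving $B'$ vanish by assumption. The others come from $[X_i0^{j+k-1-J},X_{i'}0^{j'+k-J}]$, and vanish by (a) unless $j=j'=J$. We are left with $Q(\xi_J)=0$, which contradicts (b).
\end{proof}

\subsection{Closed-loop estimate}

\begin{lm}\label{closed}
If $t$ and $\ep$ are small enough, then
\[
|U|\leq C\big(|x(t;u)|+t^{1/2}\|u_k\|_{L^2}+R^{1/2}\big)\qquad\text{and}\qquad\zeta\leq C|x(t;u)| .
\]
\end{lm}

\begin{proof}
Let $\Lambda:=\{\bn;\ 2\leq|\bn|<N,\ \wt(\bn)>R^{1/2}\}$. Note that $\wt(\be_i)\geq\ep\theta\geq R^{1/2}$. By \eqref{supermult}, $\wt(\bn+\bn')>R$ whenever $\bn\in\Lambda$ and $\bn'\in\Lambda\cup\{\be_1,\dots,\be_r\}$. By \eqref{heavy}, Lemma \ref{free} applies to $\Lambda$.

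Project \eqref{repr} onto $\rr^d/F_\Lambda$. The terms $Z_\bn(0)$ with $\bn\in\Lambda$ disappear by Lemma \ref{Zn}. By \eqref{Zest}, the other terms of degree at least $2$ are $\OO(R^{1/2}+\omega\zeta)$. Using \eqref{lin}, \eqref{R} and Lemma \ref{free}, we get
\[
|U|\leq C\big(|x(t;u)|+t^{1/2}\|u_k\|_{L^2}+R^{1/2}+\omega\zeta\big).
\]
The set $\Lambda$ depends on $(t,u)$, but it takes finitely many values, so $C$ can be chosen uniform. Since $\zeta\leq|U|$ and $\omega\leq\ep$, the last term is absorbed. This is the first estimate.

Moreover, $t^{1/2}\|u_k\|_{L^2}+R^{1/2}\leq(t^k+\ep^{1/2})\ep\theta$. For small $t$ and $\ep$, it follows that $|u_1(t)|\leq C|x(t;u)|+\ep\theta$, which is the second estimate.
\end{proof}

\subsection{Proof of the drift}

\begin{proof}[Proof of Theorem \ref{main}]
The case $u=0$ is trivial. By \eqref{R}, taking $\rho$ small makes $t$ and $\ep$ as small as required above. Write $x:=x(t;u)$.

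Let $3\leq|\bn|<N$. If $\wt(\bn)>R$, then $\PP Z_\bn(0)=0$ by \eqref{heavy} and Lemma \ref{Zn}. Otherwise, $Z_\bn(0)=\OO(R+\omega|x|)$ by \eqref{Zest} and Lemma \ref{closed}. Apply $\PP$ to \eqref{repr} and use Lemmas \ref{dominant} and \ref{closed}:
\[
\PP x=\frac12\int_0^tQ(u_k)+\OO\big(t\|u_k\|_{L^2}^2+R+|x|^2+\omega|x|\big).
\]
Let $\beta:=\frac N{N-1}\in(1,2)$. Young's inequality gives $\omega|x|\leq\omega^N+|x|^\beta$, and $|x|^2=\OO(|x|^\beta)$ because $x$ is bounded. With \eqref{R}, this proves \eqref{mainest}.

As $Q$ is positive definite, after reducing $\rho$ the first term on the right of \eqref{mainest} is at most $\frac14\int_0^tQ(u_k)$. The inequality of Definition \ref{defdrift} follows.
\end{proof}

\section{Optimality of the compensating layers}\label{secsharp}

In this section, $\bn\in\D(k,m,p)$ is fixed and $n:=|\bn|\geq3$. The pair $(m,p)=(0,1)$ is allowed.

\subsection{The system and its brackets}

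If $\bn$ is mixed, Lemma \ref{cost} provides distinct mixed multidegrees $\bc_1,\dots,\bc_q$ and integers $\nu_a\geq1$ such that
\[
\bn=\sum_{a=1}^q\nu_a\bc_a,\qquad\sum_{a=1}^q\nu_ae(\bc_a)=E(\bn)<2 .
\]
For each $a$, choose an input $i_a$ occurring in $\bc_a$, and let $H:=\prod_aw_a^{\nu_a}$. If $\bn=n\be_i$ is pure, let $q:=0$ and $H:=(y_1^i)^n$. In both cases, the state is $(y,w,z)\in(\rr^r)^k\times\rr^q\times\rr$ and the system is
\begin{equation}\label{model}
\left\{\begin{aligned}
y_1'&=u,\qquad y_{j+1}'=y_j&&(1\leq j<k),\\
w_a'&=y_1^{\bc_a-\be_{i_a}}u^{i_a}&&(1\leq a\leq q),\\
z'&=|y_k|^2-H .
\end{aligned}\right.
\end{equation}

\begin{lm}\label{modelbc}
For \eqref{model}, the form $\PP(y,w,z):=z$ satisfies $\BC_k(\{\bn';\ |\bn'|\geq3,\ \bn'\neq\bn\})$.
\end{lm}

\begin{proof}
Give $y_j^i$ the multidegree $\be_i$ and $w_a$ the multidegree $\bc_a$, so that $H$ has multidegree $\bn$. On polynomials in $(y,w)$, the derivation $f_0$ preserves multidegrees and $f_i$ lowers them by $\be_i$. Moreover, $f_0z=|y_k|^2-H$ and $f_iz=0$ for $i\geq1$. Let $B\in S_{\bn'}$ and expand $f_B$ into compositions of these derivations. We see that $|y_k|^2$ can contribute to $\PP f_B(0)=(f_Bz)(0)$ only if $|\bn'|=2$, and $H$ only if $\bn'=\bn$. This gives (c) and the linear part of (a).

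For $|\bn'|=2$, we may thus discard $H$. We may also discard $w$, since the derivations preserve polynomials in $y$. In the resulting system, for $0\leq j<k$,
\[
f_{X_i0^j}=\partial_{y^i_{j+1}},\qquad f_{X_i0^{k+j}}=2(-1)^jy^i_{k-j}\,\partial_z .
\]
So $[f_{X_i0^j},f_{X_{i'}0^{j'}}]$ vanishes identically for $j+j'\leq2k-2$, and $Q(\xi)=2|\xi|^2$.
\end{proof}

\subsection{Loops}

A \emph{loop} is a function $\gamma=\varphi^{(k-1)}$ with $\varphi\in C_c^\infty((0,1),\rr^r)$. Equivalently, $\gamma\in C_c^\infty((0,1),\rr^r)$ and its moments of orders $0,\dots,k-2$ vanish. Its \emph{reverse} $s\mapsto\gamma(1-s)$ is again a loop. Let
\[
I_a(\gamma):=\int_0^1\gamma^{\bc_a-\be_{i_a}}\,(\gamma^{i_a})',\qquad1\leq a\leq q .
\]
We will use that finitely many moments can be prescribed by a smooth function, depending linearly on them and supported in any given interval.

\begin{lm}\label{loops}
If $\bn$ is mixed, there are loops $\gamma_1,\dots,\gamma_q$ such that $I_a(\gamma_a)=1$ and $I_{a'}(\gamma_a)=0$ for $a'\neq a$. If $\bn=n\be_i$, there is a loop $\gamma_0$ with $\int_0^1(\gamma_0^i)^n>0$.
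\end{lm}

\begin{proof}
In the mixed case, let $\Gamma\subset\rr^q$ be the set of vectors $(I_a(\gamma))_a$, as $\gamma$ ranges over loops. Concatenating two loops and rescaling time adds these vectors, and reversing a loop changes the sign. So $\Gamma$ is an additive group.

Fix $a$. We first find a loop with $I_a\neq0$. Take $\psi\in C_c^\infty(0,\frac13)$, and a nonzero smooth $\phi\geq0$ supported where $\psi>0$ and $\psi'>0$. Cancel the moments of $\phi$ by adding a function supported in $(\frac13,\frac23)$, and those of $\psi$ by adding one supported in $(\frac23,1)$. Let $\gamma^{i_a}$ be the corrected $\psi$, and let all other components be the corrected $\phi$. Since $\bc_a$ is mixed, the integrand of $I_a(\gamma)$ contains a factor $\phi$ and a factor $\psi'$. The corrections do not contribute, so $I_a(\gamma)>0$.

Let $\mathbf p\in\nn^r$ list the first $r$ primes. The integers $d_{a'}:=\mathbf p^{\bc_{a'}}$ are distinct. Multiplying a loop componentwise by $\mathbf p$ shows that $\Gamma$ is stable under $D:=\operatorname{diag}(d_1,\dots,d_q)$. It is therefore stable under $\prod_{a'\neq a}(D-d_{a'})$. Applying this matrix to the vector found above gives an element of $\Gamma$ whose only nonzero coordinate is the $a$-th. We normalize the corresponding loop by a scalar factor and, if needed, a reversal.

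In the pure case, take $\psi\in C_c^\infty(0,\frac12)$ with $\psi\geq0$ and $\int\psi=1$. Its moments are cancelled by a function supported in $(\frac12,1)$ and bounded independently of $\psi$. It suffices to choose $\psi$ with $\int\psi^n$ large.
\end{proof}

To \emph{run} the loop $\gamma=\varphi^{(k-1)}$ from time $s_0$, with amplitude $h\geq0$ and duration $\tau\leq1$, is to apply the control $u(s)=\frac h\tau\gamma'(\frac{s-s_0}\tau)$. If $y(s_0)=0$, then $y_j(s)=h\tau^{j-1}\varphi^{(k-j)}(\frac{s-s_0}\tau)$, so $y$ returns to $0$. During the run, $w_a$ moves by at most $Ch^{|\bc_a|}$, and its total increment is $h^{|\bc_a|}I_a(\gamma)$. For $K$ consecutive runs,
\begin{equation}\label{runs}
\|u\|_{W^{m,p}}\leq Ch\,\tau^{-m-1}(K\tau)^{1/p},\qquad\int|y_k|^2\leq CKh^2\tau^{2k-1}.
\end{equation}

\subsection{A motion against the drift}

\begin{lm}\label{against}
For all $T,\rho>0$, there is $\bar u\in C_c^\infty((0,T),\rr^r)$ with $\|\bar u\|_{W^{m,p}}\leq\rho$ that steers \eqref{model} from $0$ to a state with $y=0$, $w=0$ and $z<0$.
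\end{lm}

\begin{proof}
Here $\theta\to0^+$ is a free parameter and $\lambda:=1/|\log\theta|$. We use two ways of running a loop:
\[
\begin{array}{llll}
\text{concentrated:}&\tau=\theta^{1/L},&h=\lambda\theta^\chi,&K=1;\\[2pt]
\text{spread:}&\tau=\theta^{1/\ell},&h=\lambda\theta^\sigma,&K=\lfloor\lambda/\tau\rfloor .
\end{array}
\]
We have $2\chi+\frac{2k-1}L=2=2\sigma+\frac{2k-2}\ell$ and $\sigma>\chi$. In both cases, \eqref{runs} then gives
\begin{equation}\label{regimes}
K\tau\to0,\qquad h\leq\lambda\theta^\chi,\qquad\|u\|_{W^{m,p}}\leq C\lambda,\qquad\int|y_k|^2\leq C\theta^2 .
\end{equation}

\emph{Pure case.} Run $\gamma_0$ in the concentrated way. Then $\int H=c\lambda^n\theta^{n\chi+1/L}$ with $c>0$. Condition \eqref{Dpure} means $n\chi+1/L<2$, so $z(T)<0$ for small $\theta$.

\emph{Mixed case.} The control has three phases. In the first, we run $\gamma_1,\dots,\gamma_q$ in turn. The loop $\gamma_a$ is run in the concentrated way if $e(\bc_a)=|\bc_a|\chi$. Otherwise $e(\bc_a)=|\bc_a|\sigma-1/\ell<|\bc_a|\chi$, and it is run in the spread way. At the end of this phase, $y=0$ and $w_a=\bar w_a$, where respectively
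\[
\bar w_a=\lambda^{|\bc_a|}\theta^{e(\bc_a)}\qquad\text{or}\qquad\bar w_a\sim\lambda^{|\bc_a|+1}\theta^{e(\bc_a)} .
\]
In the second phase, $u=0$ during a time $T/2$. The third phase repeats the first with the reversed loops, and brings $w$ back to $0$.

In both cases, $(\lambda\theta^\chi)^{|\bc_a|}\leq\bar w_a$ for small $\theta$. Between two runs, $w_a\in[0,\bar w_a]$. During any run, $w_a$ moves by at most $C(\lambda\theta^\chi)^{|\bc_a|}$. Hence $|w_a|\leq C\bar w_a$ at all times. The first and third phases last $o(1)$, so the control is supported in $(0,T)$ for small $\theta$, and
\[
\int_0^TH=\Big(\frac T2+o(1)\Big)\prod_a\bar w_a^{\nu_a}\geq c\lambda^{2n}\theta^{E(\bn)} .
\]
By \eqref{regimes}, $z(T)\leq C\theta^2-c\lambda^{2n}\theta^{E(\bn)}$. This is negative for small $\theta$, because $E(\bn)<2$.

In both cases, the norm of the control is $\OO(\lambda)$, hence at most $\rho$ for small $\theta$.
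\end{proof}

\subsection{Proof of the controllability}

\begin{proof}[Proof of Theorem \ref{sharp}]
In view of Lemma \ref{modelbc}, it remains to prove that \eqref{model} is $W^{m,p}$-STLC. Let $T,\rho>0$. We reach a neighborhood of $0$ at time $2T$, with controls of norm at most $2\rho$.

Let $\bar u$ be given by Lemma \ref{against}. For $s\in[0,1]$, homogeneity shows that $s\bar u$ leads at time $T$ to $(0,0,s^2J_2-s^nJ_n)$, where $J_2:=\|\bar u_k\|_{L^2}^2>0$ and $J_n>J_2$. As $n\geq3$, the last coordinate is positive for small $s>0$, and it is negative at $s=1$. It therefore covers a neighborhood $\mathcal I$ of $0$ in $\rr$.

On $(T,2T)$, we steer $(y,w)$ from $0$ to a small target $(y^*,w^*)$. Choose a control in $C_c^\infty((\frac{3T}2,2T),\rr^r)$, linear in $y^*$, that moves $y$ from $0$ to $y^*$. It adds to $w$ a vector $\hat w(y^*)$, which is independent of the initial value of $w$ and tends to $0$ with $y^*$. Before that, in $(T,\frac{3T}2)$, run each $\gamma_a$ or its reverse once, with a fixed duration and the amplitude $|w_a^*-\hat w_a(y^*)|^{1/|\bc_a|}$, so as to reach $w=w^*-\hat w(y^*)$.

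As $(y^*,w^*)\to0$, this control on $(T,2T)$ tends to $0$ in $W^{m,p}$. So does the increment $\hat z$ that it gives to $z$, which is independent of $z(T)$. For a small target $(y^*,w^*,z^*)$, we thus have $z^*-\hat z\in\mathcal I$, and we choose $s$ such that $z(T)=z^*-\hat z$. The concatenated control is smooth, has norm at most $2\rho$ and reaches the target.
\end{proof}

\begin{rmq}\label{backtoexample}
With $H=x_5^3$, system \eqref{toy} is \eqref{model} for $k=2$ and $\bn=3\cdot(1,1)\in\D(2,0,\infty)$, so it is $L^\infty$-STLC. The monomials $x_1^4$, $x_1^3x_5$ and $x_5^4$ have multidegrees $(4,0)$, $(4,1)$ and $(4,4)$, which lie outside $\D(2,0,\infty)$. The proof of Lemma \ref{modelbc} only uses the multidegree of $H$, so Theorem \ref{main} applies to these three systems.
\end{rmq}

\appendix
\section{Postponed proofs}

\subsection{Computation of the cost}\label{appcost}

\begin{proof}[Proof of Lemma \ref{cost}]
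All parts of a pure multidegree are pure, and $e(j\be_i)/j$ is nonincreasing in $j$. Hence $E(\bn)=e(\bn)$ for pure $\bn$. Now let $\bn$ be mixed.

\emph{Lower bound.} A mixed part has degree at least $2$, and contains an input other than a fixed most frequent one. So a decomposition of $\bn$ has at most $\mu$ mixed parts. If the minimum in \eqref{defe} is given by its first entry for every part, the total is at least $n\sigma-\mu/\ell$.

Otherwise, it is given by the second entry for some part $\bc_0$. By \eqref{ident}, a pure part of degree $j$ costs at least $j\chi$. A mixed one costs at least $j\chi-2(\chi-\kappa)$, because $j\sigma-1/\ell=(j-2)\sigma+2\sigma'$. If $\bc_0$ is mixed, it costs $|\bc_0|\chi$, and the total is at least $n\chi-2(\mu-1)(\chi-\kappa)$. If $\bc_0$ is pure, the total is at least $n\chi+1/L-2\mu(\chi-\kappa)$. This is no smaller, since $2(\chi-\kappa)\leq1/L$ by \eqref{ident}.

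\emph{Upper bound.} List the $n$ inputs of $\bn$ so that equal ones are consecutive. For $1\leq j\leq\mu$, pair the positions $j$ and $j+n-\mu$. The pairs are disjoint because $n-\mu\geq\mu$, and mixed because $n-\mu\geq\max_in_i$. Add all unpaired inputs to the last pair. We obtain $\mu-1$ mixed parts of cost $2\kappa$, and one mixed part of degree $j_0:=n-2\mu+2$. The total is $2(\mu-1)\kappa+\min\{j_0\sigma-1/\ell,\ j_0\chi\}$. Since $2\kappa\leq2\sigma-1/\ell$, it is at most the right-hand side of \eqref{costformula}.

\emph{The condition $E(\bn)<2$.} We use
\[
2\ell=2(m+1)+2k-2,\qquad2L=2\big(m+1-\tfrac1p\big)+2k-1,\qquad2L(\chi-\kappa)=\frac{(2k-1)\delta_+}\ell .
\]
They show that the two entries of \eqref{costformula} are less than $2$ exactly under \eqref{Dspread} and \eqref{Dconc}, respectively. In the pure case, $n\chi+1/L<2$ is \eqref{Dpure}, while $n\sigma<2$ reads $(n-2)(m+1)<2k-2$ and implies \eqref{Dpure}.
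\end{proof}

\subsection{The optimal cutoff}\label{appcutoff}

\begin{proof}[Proof of Corollary \ref{explicit}]
1. For $p=\infty$ and $\mu\geq1$, the right-hand side of \eqref{Dconc} is $2k-1+(\mu-1)\frac{2k-1}{2\ell}\leq2k-2+\mu$. So \eqref{Dconc} implies \eqref{Dspread}. Also, \eqref{Dpure} is \eqref{Dspread} with $\mu=0$. This gives the criterion. For $m=0$, note that $|\bn|-\mu(\bn)=\max\{\lceil|\bn|/2\rceil,\max_in_i\}$.

2. By Theorems \ref{main} and \ref{sharp}, $\pi^*$ is the largest degree in $\D(k,m,p)$, or $2$ if this set is empty. Let $E_n$ be the least cost in degree $n\geq3$. By Lemma \ref{cost}, it is obtained for $\mu=\lfloor n/2\rfloor$, a value which occurs since $r\geq2$. Thus
\[
E_n=n\kappa\quad(n\text{ even}),\qquad E_n=\min\Big\{n\sigma'+\frac1{2\ell},\ 3\chi+(n-3)\kappa\Big\}\geq n\kappa\quad(n\text{ odd}).
\]
With $s:=m+\min\{\frac12,1-\frac1p\}$, one has $\kappa=s/(s+k-\frac12)$. Hence $n\kappa<2$ if and only if $n\leq n_*:=1+\lceil(2k-1)/s\rceil$. If $p\leq2$, then $\kappa=\chi$, $E_n=n\kappa$ for all $n$, and $\iota=0$. So $\pi^*=n_*$.

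Let $p>2$, so that $\kappa=\sigma'$. For odd $n\leq n_*$, the integer $(n-2)(2m+1)$ is at most $4k-3$. If it is smaller, then $n\sigma'+\frac1{2\ell}<2$. Equality occurs for some $n$ exactly when $2m+1$ divides $4k-3$. In that case $n=n_*$ and $n\sigma'+\frac1{2\ell}=2$. Then $E_{n_*}\geq2$ if and only if $3(\chi-\sigma')\geq\frac1{2\ell}$, which by \eqref{ident} means $(6k-4)\delta\geq\ell$. This proves $\pi^*=n_*-\iota$.

Finally, if $2m+1$ divides $4k-3$, then $m\leq2k-2$, so the last inequality holds for $p=\infty$. The formula for $\pi^*(k,m,\infty)$ follows.
\end{proof}

\subsection{Link with the bracket condition of Gherdaoui}\label{applink}

Let $r=2$. By \cite[Proposition 1.18]{G}, the brackets of degree two in the controls have the basis
\[
W^i_j0^\nu,\quad W^i_j:=[X_i0^{j-1},X_i0^j],\qquad\text{and}\qquad C_j0^\nu,\quad C_j:=(-1)^j[X_10^{\lceil j/2\rceil},X_20^{\lfloor j/2\rfloor}].
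\]
The hypothesis of \cite[Theorem 1.22]{G} asks $\PP$ to vanish on the values at $0$ of the linear brackets, of the layers \eqref{oldpi}, of the $W_j^i0^\nu$ with $j<k$, and of the $C_j0^\nu$ with $j\leq2k-2$.

These quadratic brackets all appear in (a), up to sign. Conversely, their span is stable under $B\mapsto B0$ and contains every basis element with at most $2k-2$ letters $X_0$. By homogeneity, it contains all the quadratic brackets of (a).

The Jacobi identity gives $[X_10^{k-1},X_20^k]=C_{2k-1}+C_{2k-2}0$. Under (a), therefore,
\[
Q(\xi)=(\xi^1)^2\,\PP f_{W_k^1}(0)+2\xi^1\xi^2\,\PP f_{C_{2k-1}}(0)+(\xi^2)^2\,\PP f_{W_k^2}(0).
\]
Up to the sign of $\PP$, condition (b) is then the remaining hypothesis of \cite{G}, namely $(\PP f_{C_{2k-1}}(0))^2<\PP f_{W_k^1}(0)\,\PP f_{W_k^2}(0)$.

\begin{thebibliography}{99}
\bibitem{BLM} K. Beauchard, J. Le Borgne, F. Marbach, On expansions for nonlinear systems: error estimates and convergence issues, \emph{C. R. Math.} 361 (2023), 97--189.
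\bibitem{BM18} K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} 264 (2018), 3704--3774.
\bibitem{BM} K. Beauchard, F. Marbach, A unified approach of obstructions to small-time local controllability for scalar-input systems, \emph{J. Dyn. Control Syst.} 32 (2026); arXiv:2205.14114.
\bibitem{BMquartic} K. Beauchard, F. Marbach, Some quartic control results for scalar-input systems, arXiv:2608.28582.
\bibitem{BMparity} K. Beauchard, F. Marbach, Factor-parity Hall sets and controllability: a classification of good and bad brackets, arXiv:2609.04056.
\bibitem{Dmitruk} A. V. Dmitruk, Quadratic conditions for a weak minimum for singular regimes in optimal control problems, \emph{Soviet Math. Dokl.} 18 (1977).
\bibitem{G} T. Gherdaoui, Quadratic obstructions to small-time local controllability for multi-input systems, arXiv:2412.17384.
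\bibitem{G2} T. Gherdaoui, Quadratic obstructions to small-time local controllability for the multi-input bilinear Schr\"odinger equation, arXiv:2502.14999.
\bibitem{GLMP} L. Giraldi, P. Lissy, C. Moreau, J.-B. Pomet, Necessary conditions for local controllability of a particular class of systems with two scalar controls, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 4.
\bibitem{HL} R. M. Hirschorn, A. D. Lewis, Geometric local controllability: second-order conditions, \emph{Proc. 41st IEEE Conference on Decision and Control} (2002).
\bibitem{Kawski} M. Kawski, Control variations with an increasing number of switchings, \emph{Bull. Amer. Math. Soc.} 18 (1988), 149--152.
\bibitem{Lyons} T. Lyons, Differential equations driven by rough signals, \emph{Rev. Mat. Iberoamericana} 14 (1998), 215--310.
\bibitem{Magnus} W. Magnus, On the exponential solution of differential equations for a linear operator, \emph{Comm. Pure Appl. Math.} 7 (1954), 649--673.
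\bibitem{Marbach} F. Marbach, \emph{Small-time local controllability of nonlinear ODEs}, habilitation thesis, Universit\'e PSL, 2026; arXiv:2612.49070.
\bibitem{Nirenberg} L. Nirenberg, On elliptic partial differential equations, \emph{Ann. Scuola Norm. Sup. Pisa} 13 (1959), 115--162.
\bibitem{Strichartz} R. S. Strichartz, The Campbell--Baker--Hausdorff--Dynkin formula and solutions of differential equations, \emph{J. Funct. Anal.} 72 (1987), 320--345.
\bibitem{Sussmann} H. J. Sussmann, Lie brackets and local controllability: a sufficient condition for scalar-input systems, \emph{SIAM J. Control Optim.} 21 (1983), 686--713.
\end{thebibliography}
\end{document}
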